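# The Convex Relaxation Barrier, Measured: A Phase Transition for Tightened Single-Neuron Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of the convex relaxation barrier is removed by the tightened single-neuron relaxation of Tjandraatmadja et al., by computing its exact limiting value on wide Gaussian ReLU networks of any fixed depth. The answer depends on a rescaled perturbation radius $\kappa$ and has a phase transition at $\kappa=\pi/4$. With one hidden layer, the standard relaxation overestimates the largest change in the output by a factor $1+\kappa$, while the tightened one is asymptotically exact if and only if $\kappa\le\pi/4$. In deeper networks below this threshold, tightening is worth exactly one layer. We also solve the dynamics of the propagation algorithm FastC2V on one hidden layer. With ties broken by index it falls into a cycle of length two, so no round after the first helps. The analysis leads to two improvements: a tie-breaking rule with which one round attains the threshold $\pi/4$, and a family of cuts that restores asymptotic exactness in deep networks.

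## 1 Introduction

A relaxed verifier bounds the output of a neural network over a set of inputs by replacing each ReLU with a convex set. The usual choice is the $\Delta$-relaxation [4], whose limited accuracy Salman et al. [9] named the *convex relaxation barrier*. Building on [1], Tjandraatmadja et al. [15] bypass this barrier by taking the convex hull of each neuron over the box of all its inputs. They obtain an LP-based verifier, OptC2V, and a propagation-based one, FastC2V. Specialized solvers for the relaxation have followed [3].

How much of the barrier does this remove? It is shown in [15] that the two relaxations can be far apart at one point of one neuron. At the other extreme, every layerwise relaxation can be arbitrarily loose on a suitably designed network [7]. Neither result says what happens to the optimal value on a typical network. Nor do they explain two findings of [15]: FastC2V usually beats the full $\Delta$-relaxation LP, and iterating it brings no further gain.

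For random networks, earlier work computes the tightness of interval arithmetic [6] and gives lower bounds on the looseness of $\Delta$-based methods [12, 13]. We know of no such analysis of the tightened relaxation. In this paper we find its limit exactly, in the range of radii where the barrier first appears. We make three contributions.

1. We compute the limiting values of OptC2V and of the $\Delta$-relaxation LP at every fixed depth, with all intermediate bounds computed recursively. The tightened inequalities remove the entire error of the first hidden layer if and only if $\kappa\le\pi/4$. In all later layers they are redundant.
2. For one hidden layer, we compute the bound produced by each round of FastC2V.
   - (a) With ties broken by index, the first round reduces the relative error from $\kappa$ to $O(\kappa^2)$, and later rounds cycle.
   - (b) With ties broken by the objective coefficients, one round is asymptotically exact whenever OptC2V is.
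3. We give cuts that apply the inequalities of [15] to a deep neuron over the box of the *network's* inputs. With $d$ hidden layers they are asymptotically exact for $\kappa\le0.35/d$. For $d\ge2$, OptC2V is not asymptotically exact for any $\kappa>0$.

## 2 Verification of wide random networks

Consider a network with $m$ inputs and $d$ hidden layers of width $n$:
$$z^0=x,\qquad \hat z^\ell=W^\ell z^{\ell-1},\qquad z^\ell=\sigma(\hat z^\ell),\qquad f(x)=\hat z^{d+1}_1,$$
where $\sigma(t)=t_+=\max\{0,t\}$. For uniform notation $W^{d+1}$ also has $n$ rows. We write $M_i$ for row $i$ of a matrix $M$, $|M|$ for its entrywise absolute value, and $\|M\|$ for its operator norm. The task is to bound $\gamma=\max_{x\in X}f(x)$ over the box $X=\hat x+\epsilon[-1,1]^m$.

### 2.1 The $\Delta$-relaxation and its tightening

Given bounds $\hat L^\ell_i\le\hat z^\ell_i\le\hat U^\ell_i$, the *$\Delta$-constraint* places $(\hat z_i^\ell,z_i^\ell)$ in the convex hull of the graph of $\sigma$ over $[\hat L^\ell_i,\hat U^\ell_i]$. The *hull constraint* places $(z^{\ell-1},z_i^\ell)$ in the convex hull of the graph of $y\mapsto\sigma(W_i^\ell\cdot y)$ over a box. This box is $X$ for $\ell=1$ and $[\sigma(\hat L^{\ell-1}),\sigma(\hat U^{\ell-1})]$ otherwise.

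Call $\lambda\in[0,1]^m$ a *prefix* for an ordering of the indices if, in that order, it consists of ones, at most one fractional entry, and then zeros. Suppose that $b+p\cdot u$ changes sign on $[-1,1]^m$ and that all $p_j\ne0$. By [15, Theorem 1], the upper inequalities of the hull of $y=\sigma(b+p\cdot u)$ are
$$y\le\sum_j\lambda_j|p_j|\big(1+\operatorname{sign}(p_j)u_j\big),\quad\text{for prefixes $\lambda$ with }\sum_j\lambda_j|p_j|=\tfrac12(b+\|p\|_1).\tag{1}$$
A most violated one at $u$ is found by ordering the indices by nondecreasing $\operatorname{sign}(p_j)u_j$.

We compare two methods. **LP** uses the $\Delta$-constraints alone. **OptC2V** adds all the hull constraints, so separation is run to completion. Each method computes $\hat L_i^\ell$ and $\hat U^\ell_i$ by optimizing $\hat z_i^\ell$ over its own constraints for the layers before $\ell$, and returns $\hat U_1^{d+1}$.

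### 2.2 The Gaussian model

All weights are independent, with law $N(0,1/m)$ in $W^1$ and $N(0,2/n)$ elsewhere. The center $\hat x$ is deterministic, with $\|\hat x\|_2^2=m$. By homogeneity, these scalings are only normalizations. We let $n\to\infty$ with $m=\Theta(n)$, keeping fixed both $d$ and
$$\kappa=\frac{\epsilon\sqrt{mn}}{2\pi^{3/2}}>0.$$
The *overestimation factor* of a bound $B\ge\gamma$ is
$$\omega=\frac{B-f(\hat x)}{\gamma-f(\hat x)}.$$
A method is *asymptotically exact* if $\omega\to1$. All limits are in probability.

### 2.3 Our approach: Passing to residual variables

Let $g^\ell$ be the pre-activation vector at $x=\hat x$, and let $D^\ell$ be the diagonal matrix with entries $\mathbf 1[g_i^\ell>0]$. Put $s_i^\ell=-1$ if $g^\ell_i>0$ and $s_i^\ell=1$ otherwise. We use the variables
$$u=(x-\hat x)/\epsilon,\qquad e^\ell=z^\ell-D^\ell\hat z^\ell .$$
The residual $e^\ell$ measures the departure from the activation pattern at $\hat x$, much like the error symbols of zonotope analysis [10]. The ReLU equation becomes $e_i^\ell=\sigma(s_i^\ell\hat z_i^\ell)$, and the affine equations become
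$$\hat z^\ell=g^\ell+J^\ell u+\sum_{1\le k<\ell}A^{\ell k}e^k,\tag{2}$$
where $A^{k+1,k}=W^{k+1}$, $A^{\ell+1,k}=W^{\ell+1}D^\ell A^{\ell k}$ and $J^\ell=\epsilon A^{\ell0}$.

Finally, let $H_i^\ell(u)$ be the concave envelope of $\sigma(-|g_i^\ell|+s_i^\ell J_i^\ell\cdot u)$ on $[-1,1]^m$. The upper inequalities of a first-layer hull constraint say exactly that $e_i^1\le H_i^1(u)$.

## 3 An exact limit for the tightened relaxation

Let $\xi(q)=\sqrt\pi\operatorname{erf}^{-1}(q)$ be the quantile function of $|Z|/\mathbb E|Z|$, for $Z$ standard normal. Define
$$\Phi(\kappa)=\max_{0\le q\le1}\Big\{\int_q^1\xi+\kappa q^2\Big\}=\max_{t\ge0}\big\{e^{-t^2}+\kappa\operatorname{erf}(t)^2\big\}.\tag{3}$$
Let $\Gamma(\rho)=\rho+\kappa\rho^2$, and let $\Gamma^k$ be its $k$-th iterate. Our main result is proved in Appendix A.

**Theorem 1.** *For all $d\ge1$ and $\kappa>0$,*
$$\omega_{\rm LP}\to\Gamma^{d}(1),\qquad\omega_{\rm OptC2V}\to\Gamma^{d-1}\big(\Phi(\kappa)\big).$$

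The function $\xi$ is convex, with $\xi(0)=0$, $\xi'(0)=\pi/2$ and $\int_0^1\xi=1$. Therefore
$$\Phi(\kappa)=1+\int_0^1\big(2\kappa q-\xi(q)\big)_+\,dq,\tag{4}$$
which equals $1$ precisely when $2\kappa\le\pi/2$.

**Corollary 1.** *With one hidden layer, $\omega_{\rm LP}\to1+\kappa$, and OptC2V is asymptotically exact if and only if $\kappa\le\pi/4$. In this range, OptC2V on $d+1$ hidden layers has the same limiting factor as LP on $d$ hidden layers.*

Formula (3) describes a trade-off. An input coordinate can be pushed to the boundary, where it collects its share of the gradient. It can also stay at the center, where it keeps the hull constraints loose. Leaving a small fraction $q$ of the coordinates at the center costs about $\frac\pi4q^2$ and earns $\kappa q^2$. The $\Delta$-relaxation forces no such choice, and its optimum collects both $1$ and $\kappa$. For large $\kappa$ almost all coordinates stay at the center, and $\Phi(\kappa)-\kappa\to0$.

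The gain is confined to one layer for the following reason, also proved in Appendix A.

**Proposition 1.** *With probability tending to one, all hull constraints of OptC2V in layers $\ell\ge2$ are implied by its $\Delta$-constraints.*

**Connections with local linearity and roof duality.** Wide random networks are known to be nearly linear around a fixed input [2, 8], and we use a version of this fact to evaluate $\gamma$. Theorem 1 identifies when the relaxation can certify it. The part played by points of $\{-1,0,1\}^m$ parallels the half-integrality of generalized roof duality [5].

## 4 The propagation-based algorithm

### 4.1 Two rules for breaking ties

FastC2V keeps one upper and one lower inequality per neuron, starting from those of DeepPoly [11]. A backward pass reduces the objective to an affine function of $u$ and maximizes it. Write $a^{(t)}$ for the coefficient vector of this function after $t$ rounds, $v^{(t)}$ for a maximizing vertex, and $\omega_t$ for the factor of the resulting bound. The next round completes $v^{(t)}$ to a full solution and separates (1) at each neuron. Each violated inequality replaces that neuron's upper inequality. The best bound over all rounds is reported.

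At a vertex, the sorting keys of a first-layer neuron are all $\pm1$. The choice of inequality is thus largely decided by ties, which [15] leaves unspecified. We consider two rules.

- The *index rule* breaks ties by index.
- The *gradient rule* sorts by $\operatorname{sign}(W^1_{ij})\,a_j^{(t)}$. This amounts to separating at $a^{(t)}/\|a^{(t)}\|_\infty$ in place of $\operatorname{sign}(a^{(t)})$, and needs no extra pass.

### 4.2 Our contribution: The bound after each round

**Theorem 2.** *Let $d=1$ and $\kappa>0$. Then $\omega_0\to1+\kappa$, and the following hold.*

*(a) Under the index rule, for each fixed $t\ge1$,*
$$\omega_t\to\begin{cases}\Psi_1(\kappa)=1+2\int_0^1(\kappa-\xi(q))_+\,dq&\text{if $t$ is odd},\\[2pt] \Psi_2(\kappa)=1+2\kappa\operatorname{erf}(\kappa/\sqrt\pi)&\text{if $t$ is even}.\end{cases}$$

*(b) Under the gradient rule, $\omega_1\to2\Phi(\kappa)-1$. In particular, one round is asymptotically exact if and only if $\kappa\le\pi/4$.*

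The proof is in Appendix B. Since $\Psi_1<\Psi_2$, no fixed number of further rounds improves the limit under the index rule. Since $\Psi_1(\kappa)=1+\frac2\pi\kappa^2+O(\kappa^4)$, the first round beats the full LP for small $\kappa$ (numerically, up to $\kappa\approx1.84$). Both empirical findings of [15] are therefore theorems in this model.

## 5 A family of cuts for deeper layers

Proposition 1 holds because the box around a hidden layer is far larger than the set that the layer can reach. The input box has no such defect. At every true execution we have $e\ge0$, so (2) and the subadditivity of $\sigma$ give
$$e_i^\ell\le H_i^\ell(u)+\sum_{k<\ell}\sum_j\big(s_i^\ell A_{ij}^{\ell k}\big)_+e_j^k.\tag{5}$$
These inequalities are valid for every layered ReLU network, with or without biases. Their coefficients come from back-substitution, as in [11]. The function $H_i^\ell$ is a minimum of right-hand sides of the form (1), so the separation routine of [15] applies unchanged.

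Let **BackC2V** be the method that uses the $\Delta$-constraints together with (5), again computing bounds layer by layer. Appendix C proves the following.

**Theorem 3.** *BackC2V is asymptotically exact if $(1+4\kappa)^d\le1+\pi$, and hence whenever $\kappa\le0.35/d$. It is not asymptotically exact if $\kappa>\pi/(4d)$.*

## 6 Numerical values

Table 1 evaluates our formulas for one hidden layer. For $d=5$ and $\kappa=0.082$, the limiting factors of LP, OptC2V and BackC2V are $1.60$, $1.43$ and $1$.

*Table 1: Limiting overestimation factors for $d=1$.*

| Method | $\kappa=0.25$ | $0.5$ | $\pi/4$ | $1$ | $1.5$ |
|---|---|---|---|---|---|
| DeepPoly and LP | 1.25 | 1.50 | 1.79 | 2.00 | 2.50 |
| FastC2V, index rule, odd rounds | 1.04 | 1.16 | 1.38 | 1.60 | 2.28 |
| FastC2V, index rule, even rounds | 1.08 | 1.31 | 1.74 | 2.15 | 3.31 |
| FastC2V, gradient rule, one round | 1 | 1 | 1 | 1.16 | 2.01 |
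| OptC2V | 1 | 1 | 1 | 1.08 | 1.51 |

For a center of arbitrary norm, $\kappa=\epsilon m\sqrt n/(2\pi^{3/2}\|\hat x\|_2)$. The values $m=784$, $n=100$ and $\epsilon=0.026$ from [15], with a typical MNIST norm of about $9$, give $\kappa\approx2$. Constant $\kappa$ is thus the scale of those experiments, although their networks are trained and their boxes clipped.

**Outlook: Trained networks.** Our results are limits for Gaussian weights, and we have run no experiments. The gradient rule and the cuts (5) are sound for any weights, and their effect on trained networks remains to be measured. We also leave open the analysis of FastC2V for $d\ge2$ and the exact threshold in Theorem 3.

## Broader Impact

Knowing where a relaxation loses accuracy helps verifiers spend their effort well. The limits computed here describe random networks and should not be read as guarantees about a deployed model.

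## A Proof of Theorem 1

The proof has three parts. We put the envelope in a symmetric form, collect the properties of a typical network, and then evaluate the LPs deterministically. Throughout,
$$\delta=\epsilon\sqrt{2m/\pi}=2\sqrt2\,\pi\kappa/\sqrt n,\qquad R=\Gamma^d(1)+1,\qquad K_k=\{j:|g_j^k|\le R\delta\}.$$

### A.1 A symmetric formula for the envelope

For $u\in[-1,1]^m$ and $t\in(0,1)$, let $\chi^t_j=\mathbf 1[|u_j|\le t]$ and $u^t_j=\operatorname{sign}(u_j)(1-\chi_j^t)$. Put
$$q_u(t)=\frac1m\sum_j\chi_j^t,\qquad Q(u)=\int_0^1q_u(t)^2\,dt.$$

**Lemma 1.** *The concave envelope of $\sigma(b+p\cdot u)$ on $[-1,1]^m$ is*
$$\int_0^1\tfrac12\Big[\sigma\big(b+p\cdot u^t+|p|\cdot\chi^t\big)+\sigma\big(b+p\cdot u^t-|p|\cdot\chi^t\big)\Big]dt.$$

*Proof.* Reflecting coordinates, assume $p\ge0$. The envelope then agrees with the function at the vertices and is affine on each simplex obtained by fixing the order of the coordinates ([14, Corollary 3.14]; see [15, Appendix A.1]).

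For $\theta$ uniform on $(-1,1)$, let $v(\theta)$ be the vertex with $v_j=1$ exactly when $u_j>\theta$. These vertices lie in one such simplex and have mean $u$. So the envelope at $u$ is $\mathbb E\,\sigma(b+p\cdot v(\theta))$. Finally, $v(\pm t)=u^t\mp\chi^t$ for almost every $t\in(0,1)$. ∎

### A.2 Properties of a typical network

**Lemma 2.** *With probability tending to one, the following hold for all $1\le\ell\le d+1$, all $1\le k<\ell$ and all rows $i$, with uniform error terms.*

*(a) For every $u\in[-1,1]^m$, the vectors $J^\ell u$ and $|J^\ell|u-\frac\delta m(\sum_ju_j)\mathbf 1$ have Euclidean norm $O(\delta\sqrt{\log n})$.*

*(b) The empirical quantile function of the numbers $m|J^\ell_{ij}|/\delta$, $j=1,\dots,m$, is within $o(1)$ of $\xi$ in $L^1[0,1]$. In particular $\|J^\ell_i\|_1=\delta(1+o(1))$. For each fixed rational $\eta\in(0,1)$, the quantile statement also holds for the first $\lceil\eta m\rceil$ indices $j$, and for the last $\lceil\eta m\rceil$.*

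*(c) For every interval $I\subseteq[-R,R]$, the set $\{j:g^k_j\in\delta I\}$ has $(2\kappa|I|+o(1))\sqrt{\pi n}$ elements. The sum of $(\pm A^{\ell k}_{ij})_+$ over this set is $2\kappa|I|+o(1)$.*

*(d) For every set $Y$ of rows, the $Y\times K_k$ submatrix of $A^{\ell k}$ has operator norm $O\big(\sqrt{(|Y|\log n+\sqrt n)/n}\big)$.*

*(e) $\|W^\ell\|=O(1)$. For $\ell\ge2$, the sum of $|W^\ell_{ij}|$ over $\{j:g_j^{\ell-1}>R\delta\}$ is $\Omega(\sqrt n)$.*

*Proof.* We use Bernstein's inequality and two standard facts [16, Chapters 2, 4 and 5].

- A $\Lambda$-Lipschitz function of a Gaussian vector with covariance $\Sigma$ deviates from its mean by more than $t\Lambda\|\Sigma\|^{1/2}$ with probability at most $2e^{-t^2/2}$.
- By the usual net argument, an $n_1\times n_2$ matrix with independent centered rows of sub-Gaussian norm at most $\tau$ has norm $O(\tau(\sqrt{n_1}+\sqrt{n_2}+t))$ with probability at least $1-2e^{-t^2}$.

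The second fact gives $\|W^\ell\|=O(1)$.

Let $\nu=\sqrt{\log n/n}$. Condition on the layers before $\ell$, and suppose their output at $\hat x$ is nonzero. For a fixed vector $y$, the sum $\|D^\ell W^\ell y\|_2^2=\sum_i(W^\ell_i\cdot y)^2\mathbf 1[g^\ell_i>0]$ has independent terms. By the symmetry $W_i^\ell\mapsto-W_i^\ell$, its mean is $\|y\|_2^2$ for $\ell\ge2$ and $\frac n{2m}\|y\|_2^2$ for $\ell=1$. By Bernstein's inequality, the relative error is $O(\nu)$ with probability $1-O(n^{-3})$.

Write $A^{\ell k}=W^\ell B^{\ell k}$, where $B^{k+1,k}$ is the identity and $B^{\ell+1,k}=D^\ell W^\ell B^{\ell k}$. Apply the preceding estimate layer by layer to the activations at $\hat x$ and to the columns of $B^{\ell k}$, including $k=0$. With probability tending to one, the layers before $\ell$ are then such that, conditionally on them:

- the $g_i^\ell$ are independent $N(0,1+O(\nu))$ variables;
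- the rows of $A^{\ell k}$ are independent centered Gaussian vectors with covariance of norm $O(1/n)$;
- the entries of $A^{\ell k}$ have variance $\frac2n(1+O(\nu))$ if $k\ge1$, and $\frac1m(1+O(\nu))$ if $k=0$.

All expectations below are conditional in this sense.

(a) We have $\|J^\ell\|=O(\epsilon)$ and $\epsilon\|u\|_2=O(\delta)$. For a unit vector $y$, the map $J_i^\ell\mapsto|J_i^\ell|\cdot y$ is $1$-Lipschitz. Hence the rows of $|J^\ell|-\mathbb E|J^\ell|$ have sub-Gaussian norm $O(\epsilon/\sqrt n)$, and this matrix has norm $O(\epsilon)$. The entries of $\mathbb E|J^\ell|$ are $\frac\delta m(1+O(\nu))$, which adds an error of Euclidean norm $O(\delta\nu\sqrt n)$.

(b) Fix a $1$-Lipschitz $\varphi$. The average of $\varphi(m|J^\ell_{ij}|/\delta)$ over any of the stated index sets is $O(\sqrt m/\delta)$-Lipschitz in $J_i^\ell$. For all $i$ simultaneously, it is therefore within $O(\nu)$ of its mean, which tends to $\int_0^1\varphi\circ\xi$. A countable family of such $\varphi$ gives weak convergence and convergence of first moments, uniformly in $i$. This is equivalent to $L^1$ convergence of the quantile functions.

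(c) For fixed $I$, and given the layers before $k$, the size of the set is binomial with mean $(1+o(1))n\delta|I|/\sqrt{2\pi}=(2\kappa|I|+o(1))\sqrt{\pi n}$. Given the layers before $\ell$, each summand has mean $(1+o(1))/\sqrt{\pi n}$. The sum is $O(n^{1/4})$-Lipschitz in the row, so its deviations are $O(n^{1/4}\nu)=o(1)$ for all $i$. Monotonicity in $I$ gives uniformity over intervals.

(d) The set $K_k$ is determined by the layers before $\ell$ and has $O(\sqrt n)$ elements. Apply the matrix bound with $t^2=3|Y|\log n$ and take a union bound over nonempty $Y$.

(e) The index set has $(\frac12+o(1))n$ elements. The sum thus has mean $\Theta(\sqrt n)$ and deviations $O(\sqrt{\log n})$. ∎

From now on we assume the conclusions of Lemma 2. Call a vector indexed by $K_k$ *negligible* if its Euclidean norm is $o(\delta n^{1/4})$. This includes vectors whose entries are all $o(\delta)$. By (d), a row of $A^{\ell k}$ has norm $O(n^{-1/4})$ on $K_k$. Hence
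$$\sum_{j\in K_k}|A_{ij}^{\ell k}|\,|y_j|=o(\delta)\qquad\text{for negligible }y.\tag{6}$$

**Lemma 3.** *The following hold uniformly in $i$, $u$ and the sign $\pm$.*

*(i) For $0\le\rho\le R$, uniformly, $\sum_j(\pm A^{\ell k}_{ij})_+\,\frac12(\rho\delta-|g^k_j|)_+=\delta(\kappa\rho^2+o(1))$.*

*(ii) On $K_k$, the vector $H^k_j(u)-\int_0^1\frac12(\delta q_u(t)-|g_j^k|)_+dt$ is negligible, and*
$$\sum_{j\in K_k}(\pm A_{ij}^{\ell k})_+H_j^k(u)=\delta(\kappa Q(u)+o(1)).$$

*(iii) For fixed $G\ge0$, $\max_u\{\pm J_i^\ell\cdot u+\delta GQ(u)\}=\delta(\Phi(G)+o(1))$. A point of $\{-1,0,1\}^m$ attains this value up to $o(\delta)$.*

*Proof.* (i) Write $(\rho\delta-|g|)_+=\delta\int_0^\rho\mathbf 1[|g|\le t\delta]\,dt$. By (c), the sum is $\frac\delta2\int_0^\rho(4\kappa t+o(1))\,dt$.

(ii) Since $\sigma$ is $1$-Lipschitz, Lemma 1 bounds the absolute value of entry $j$ by
$$\int_0^1\Big(|J_j^k\cdot u^t|+\big||J_j^k|\cdot\chi^t-\delta q_u(t)\big|\Big)dt.$$
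By (a), this vector has norm $O(\delta\sqrt{\log n})$. Now apply (6) and (i).

(iii) By (b),
$$\pm J_i^\ell\cdot u\le\int_0^1\sum_{j:|u_j|>t}|J^\ell_{ij}|\,dt\le\delta\int_0^1\Big(\int_{q_u(t)}^1\xi\Big)dt+o(\delta).$$
Adding $\delta GQ(u)$ and applying (3) for each $t$ gives the upper bound. Conversely, let $q$ attain $\Phi(G)$. Set $u_j=0$ at the $\lfloor qm\rfloor$ smallest entries of $|J_i^\ell|$, and $u_j=\pm\operatorname{sign}J_{ij}^\ell$ elsewhere. ∎

In residual variables, the $\Delta$-constraint reads $\sigma(s_j^k\hat z_j^k)\le e_j^k\le T_j^k(\hat z_j^k)$ with $\hat z_j^k\in[\hat L^k_j,\hat U^k_j]$. Here $T_j^k$ is the chord of $t\mapsto\sigma(s_j^kt)$ over that interval, a $1$-Lipschitz affine function.

**Lemma 4.** *Suppose that the bounds in all layers $k<\ell$ lie within $R\delta$ of $g^k$. Then at every point satisfying the $\Delta$-constraints of these layers, and for all $k<\ell$:*

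- *$e^k$ vanishes outside $K_k$;*
- *$\|\hat z^k-g^k\|_2=O(\delta n^{1/4})$;*
- *the restrictions of $\hat z^k-g^k$ and of $(\sigma(s_j^k\hat z_j^k))_j$ to $K_k$ are negligible.*

*Proof.* We have $0\le e_j^k\le T_j^k(\hat z_j^k)\le(R\delta-|g_j^k|)_+$. This gives the first claim, and $\|e^k\|_2=O(\delta n^{1/4})$. The second claim follows from (2), (a) and (e).

On $K_k$, use (d) with $Y=K_k$ in place of (e), which gives the bound $O(\delta\sqrt{\log n})$. Finally, $\sigma(s_j^k\hat z_j^k)\le|\hat z_j^k-g_j^k|$. ∎

### A.3 Proof of Theorem 1 and Proposition 1

Let $\rho_1=1$. Let $\rho_2=1+\kappa$ for LP and $\rho_2=\Phi(\kappa)$ for OptC2V, and let $\rho_{\ell+1}=\Gamma(\rho_\ell)$ for $\ell\ge2$. Then $1\le\rho_\ell\le R-1$ for $\ell\le d+1$. We prove by induction that, for all $i$,
$$\hat U_i^\ell=g_i^\ell+\delta(\rho_\ell+o(1)),\qquad\hat L_i^\ell=g_i^\ell-\delta(\rho_\ell+o(1)).\tag{7}$$
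For $\ell=1$ this is (b). Let $\ell\ge2$ and assume (7) for the earlier layers, so that Lemma 4 applies.

*Step 1: the hull constraints in layers $2\le k<\ell$ are redundant.* Take a point satisfying the $\Delta$-constraints. Then $z^{k-1}$ lies in its box. If $j\notin K_k$, then $z_j^k=\sigma(\hat z_j^k)$, so the hull constraint holds.

Let $j\in K_k$, and put $V=\{h:g_h^{k-1}>R\delta\}$. For $h\in V$ we have $z_h^{k-1}=\hat z_h^{k-1}$, and side $h$ of the box contains $g_h^{k-1}\pm\delta/2$. Define
$$y_h=\operatorname{sign}(W^k_{jh})\big(\delta/2-|\hat z^{k-1}_h-g_h^{k-1}|\big)_+\quad(h\in V),\qquad y_h=0\quad(h\notin V).$$
Both $z^{k-1}\pm y$ lie in the box. By (e) and Lemma 4,
$$W_j^k\cdot y\ge\tfrac\delta2\sum_{h\in V}|W_{jh}^k|-\|W_j^k\|_2\,\|\hat z^{k-1}-g^{k-1}\|_2=\Omega(\delta\sqrt n).$$
Since $|\hat z_j^k|\le2R\delta$, the midpoint of the two graph points above $z^{k-1}\pm y$ has height $\Omega(\delta\sqrt n)$. The hull contains this midpoint and the graph point above $z^{k-1}$. As $\sigma(\hat z^k_j)\le z_j^k\le2R\delta$, it also contains $(z^{k-1},z_j^k)$.

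*Step 2: the upper bound.* Let $E_j^k=H_j^1(u)$ if $k=1$ and the method is OptC2V. Otherwise let $E_j^k=T_j^k(\hat z_j^k)$. Note that $H_j^1(u)\le T_j^1(\hat z_j^1)$, because the chord is an affine overestimator on the cube. By Step 1, the feasible points are those obtained by choosing $u\in[-1,1]^m$ and then, layer by layer, $e_j^k\in[\sigma(s^k_j\hat z_j^k),E_j^k]$.

By (7), $T_j^k(g_j^k)=\frac12(\rho_k\delta-|g_j^k|)_++o(\delta)$. By Lemma 4, replacing $g_j^k$ with $\hat z^k_j$ as the argument changes this vector negligibly on $K_k$, and $E^k$ vanishes outside $K_k$. So Lemma 3(i), Lemma 3(ii) and (6) give, at every feasible point,
$$\sum_{k<\ell}\sum_j(\pm A_{ij}^{\ell k})_+E_j^k=\delta\Big(\kappa\tilde Q(u)+\kappa\sum_{2\le k<\ell}\rho_k^2+o(1)\Big),\tag{8}$$
where $\tilde Q\equiv1$ for LP and $\tilde Q=Q$ for OptC2V. By (2), $\pm(\hat z_i^\ell-g_i^\ell)$ is at most $\pm J_i^\ell\cdot u$ plus (8). By (b) and Lemma 3(iii), the maximum of this expression over $u$ is $\delta(\rho_\ell+o(1))$.

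*Step 3: the lower bound.* Take $u$ attaining this maximum up to $o(\delta)$. Layer by layer, set $e_j^k=E_j^k$ if $\pm A_{ij}^{\ell k}>0$, and $e_j^k=\sigma(s_j^k\hat z_j^k)$ otherwise. This point is feasible. Residuals of the first kind contribute (8). Those of the second kind contribute $o(\delta)$, by Lemma 4 and (6). This completes the induction, and Step 1 with $\ell=d+1$ is Proposition 1.

*Step 4: the true optimum.* A true execution is feasible, and its residuals are negligible by Lemma 4. So by (2) and (6), for every neuron and every input,
$$\hat z_i^\ell=g_i^\ell+J_i^\ell\cdot u+o(\delta).\tag{9}$$
Hence $\gamma-f(\hat x)=\delta(1+o(1))$. Together with (7) for $\ell=d+1$, this proves Theorem 1. ∎

## B Proof of Theorem 2

Drop the superscript $1$. Put $a=J_1^2$, $c=W_1^2$, $p_i=s_iJ_i$ and $r_i=\|J_i\|_1$. The objective is $f(\hat x)+a\cdot u+c\cdot e$, and the bounds of neuron $i$ are $g_i\pm r_i$. We write $y\approx y'$ when $\|y-y'\|_1=o(\delta)$, and $\circ$ for the entrywise product.

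Call a subset of $K_1$ *light* if it has $o(\sqrt n)$ elements. By (d) and Cauchy–Schwarz, the sum of $|c_i|$ over a light set is $o(1)$. A vector of Euclidean norm $O(\delta\sqrt{\log n})$ has entries of size at most $\delta n^{-1/8}$ outside a light set.

### B.1 The backward pass

DeepPoly's lower inequality is $z_i\ge0$ if $g_i\le0$, and $z_i\ge\hat z_i$ otherwise. In both cases it reads $e_i\ge0$. So only the neurons in $P=\{i:c_i>0,\ |g_i|<r_i\}$ contribute to the backward pass.

For $g_i\le0$, inequality (1) is already an inequality for $e_i$. For $g_i>0$, subtract $\hat z_i$ from both sides. This replaces $\lambda$ by $\mathbf 1-\lambda$, which is a prefix for the reversed order. In both cases we obtain
$$e_i\le\sum_j\theta_{ij}|p_{ij}|\big(1+\operatorname{sign}(p_{ij})u_j\big),\qquad\sum_j\theta_{ij}|p_{ij}|=\tfrac12(r_i-|g_i|),\tag{10}$$
with $\theta_i$ a prefix.

Thus every upper inequality in use has the form $e_i\le\frac12(r_i-|g_i|)+\beta_i\cdot u$, with $\|\beta_i\|_1=O(\delta)$. This includes the initial one, for which $\beta_i=\frac{r_i-|g_i|}{2r_i}p_i$. By Lemma 3(i) and (9),
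$$a^{(t)}=a+\sum_{i\in P}c_i\beta_i,\qquad\omega_t=\kappa+\|a^{(t)}\|_1/\delta+o(1).\tag{11}$$
Initially, (a) and (6) give $\sum_{i\in P}c_i\beta_i\cdot u=o(\delta)$ for all $u\in[-1,1]^m$. Hence $a^{(0)}\approx a$ and $\omega_0\to1+\kappa$.

### B.2 One round of separation

Fix a vertex $v$. Call $i\in P$ *regular* if $|J_i\cdot v|<|g_i|$. By (a) and (c), the irregular neurons form a light set. Define $M$ and $N$ by
$$M_{ij}=\tfrac12\big(|p_{ij}|-p_{ij}v_j\big)=\frac\delta{2m}+N_{ij}.$$
By (a), $\|Nw\|_2=O(\delta\sqrt{\log n})$ for all $w\in[-1,1]^m$, uniformly in $v$.

When we separate at $v$, the order in (10) starts with the indices satisfying $p_{ij}v_j<0$. Their total weight is $\frac12(r_i-p_i\cdot v)$, which exceeds $\frac12(r_i-|g_i|)$ if $i$ is regular. So for regular $i$ the inequality returned is
$$e_i\le\sum_j\alpha_{ij}(1-v_ju_j),\qquad\alpha_i=\theta_i\circ M_i,\qquad\sum_j\alpha_{ij}=\tfrac12(r_i-|g_i|).\tag{12}$$
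Because $M_{ij}=0$ at the remaining indices, we may take $\theta_i$ in (12) to be a prefix for an order on $\{1,\dots,m\}$ that depends only on the sign of $g_i$. Under the index rule, the two orders are the natural one and its reverse. In the first round of the gradient rule, both are by decreasing $|a_j^{(0)}|$, with any remaining ties settled by index.

Let $y_j^-$ and $y^+_j$ be the ranks of $j$ in these two orders, divided by $m$.

**Lemma 5.** *Uniformly over the vertex and the two orders, $\sum_{i\ \rm regular}c_i\alpha_i\approx\tau$, where $\tau_j=\frac{\kappa\delta}m(2-y_j^--y_j^+)$.*

*Proof.* Light sets may be ignored. This includes the neurons of $P$ with $|g_i|\ge\delta$. Fix an integer $k$, and group the other regular neurons into $2k$ bins according to $g_i/\delta$, using intervals of length $1/k$. By (c), the $c_i$ in each bin sum to $2\kappa/k+o(1)$.

Consider a bin in which $|g_i|/\delta\in[h,h+1/k]$. Let $\bar\theta$ indicate the first $\lfloor(1-h)m\rfloor$ indices in the order of this bin, and put $\bar\alpha_i=\bar\theta\circ M_i$. Two prefixes for the same order are comparable entrywise, and $M\ge0$. Therefore
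$$\|\alpha_i-\bar\alpha_i\|_1=\Big|\sum_j\alpha_{ij}-\sum_j\bar\alpha_{ij}\Big|\le\frac\delta{2k}+|(N\bar\theta)_i|+o(\delta).$$
Also, with sums over the bin,
$$\Big\|\sum_ic_i\bar\alpha_i-\frac\delta{2m}\Big(\sum_ic_i\Big)\bar\theta\Big\|_1=\max_{w\in[-1,1]^m}\sum_ic_i\big(N(\bar\theta\circ w)\big)_i=o(\delta)$$
by (6). Summing over the bins and using (6) again, $\sum_ic_i\alpha_i$ is within $O(\delta/k)+o(\delta)$ of $\frac{\kappa\delta}{km}\sum_{\rm bins}\bar\theta$ in $\ell_1$-norm.

Index $j$ is selected by $k(1-y_j^\pm)+O(1)$ of the bins of each sign, so the last vector is within $O(\delta/k)$ of $\tau$. Since $k$ is arbitrary, the lemma follows. ∎

The right-hand side of (12) vanishes at $v$. A regular neuron therefore swaps exactly when its current upper inequality is positive at $v$. If all neurons of $P$ outside a light set swap, then (11) and Lemma 5 give
$$a^{(t+1)}\approx a-\tau\circ v^{(t)}.\tag{13}$$
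In the first round the current value is $\frac{r_i-|g_i|}{2r_i}(r_i+p_i\cdot v)$, which is positive for every regular $i$. So (13) holds for $t=0$.

### B.3 The two rules

*Gradient rule.* Here $\tau_j=\frac{2\kappa\delta}m(q_j+o(1))$, where $q_j$ is the rank of $|a_j^{(0)}|$ in increasing order, divided by $m$. We have $a^{(0)}\approx a$, and $v^{(0)}$ carries the signs of $a^{(0)}$. So (b), (11) and (13) yield
$$\omega_1\to\kappa+\int_0^1|\xi(q)-2\kappa q|\,dq=1+2\int_0^1(2\kappa q-\xi(q))_+\,dq.$$
By (4), this is $2\Phi(\kappa)-1$, which proves Theorem 2(b).

*Index rule.* Here $\tau\approx\frac{\kappa\delta}m\mathbf 1$. Let $F=\{j:|a_j|<\kappa\delta/m\}$. By (b), $|F|/m\to q_\kappa=\operatorname{erf}(\kappa/\sqrt\pi)>0$. Let $v^\circ=\operatorname{sign}a$, and let $v^\bullet$ be $v^\circ$ with its signs on $F$ reversed. Then:

- $a-\frac{\kappa\delta}mv^\circ$ has sign vector $v^\bullet$ and $\ell_1$-norm $\delta\big(\int_0^1|\xi-\kappa|+o(1)\big)$;
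- $a-\frac{\kappa\delta}mv^\bullet$ has sign vector $v^\circ$ and $\ell_1$-norm $\delta(1-\kappa+2\kappa q_\kappa+o(1))$.

The limiting law in (b) has no atoms. Hence perturbing $a$, or either of these two vectors, by $o(\delta)$ in $\ell_1$-norm changes only $o(m)$ signs. Changing $o(m)$ signs of $v^{(t)}$ does not affect (13). So, as long as (13) holds, $v^{(t)}$ alternates between $v^\circ$ and $v^\bullet$ up to $o(m)$ entries, and (11) gives the limits $\Psi_1$ and $\Psi_2$.

It remains to verify (13) for $t\ge1$, by induction. Outside a light set, each neuron of $P$ holds the inequality (12) generated at $v^{(t-1)}$. Its value at $v^{(t)}$ is twice the sum of $\alpha_{ij}$ over the indices where the two vertices differ. These indices form $F$, up to $o(m)$ exceptions.

Fix a small rational $\eta>0$, and suppose $|g_i|\le(1-2\eta)\delta$. Then $\sum_j\alpha_{ij}\ge\eta\delta-o(\delta)$. Outside a light set of neurons, the first $\lceil\eta m\rceil$ indices of the relevant order have total $M_i$-weight $\eta\delta/2+o(\delta)$. So $\theta_i=1$ on all of these indices.

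Let $Y$ be the set of those among them where the two vertices differ. By the last part of (b), $|Y|=(\eta q_\kappa+o(1))m$. The current value at $v^{(t)}$ is therefore at least
$$2\sum_{j\in Y}M_{ij}=\delta|Y|/m+2(N\mathbf 1_Y)_i,$$
which is positive outside a light set.

By (c), only $(O(\eta)+o(1))\sqrt n$ neurons of $P$ have $|g_i|>(1-2\eta)\delta$. Since $\eta$ is arbitrary, the neurons that fail to swap form a light set. This proves (13), and with it Theorem 2(a). ∎

## C Proof of Theorem 3

*Exactness.* Let $G_\ell=((1+4\kappa)^\ell-1)/4$. Then $G_0=0$ and $G_\ell=G_{\ell-1}+\kappa+4\kappa G_{\ell-1}$. The hypothesis says that $G_d\le\pi/4$.

We show by induction on $\ell\le d+1$ that every point feasible for the layers before $\ell$ satisfies
$$\sum_{k<\ell}\sum_j(\pm A_{ij}^{\ell'k})_+e_j^k\le\delta\big(G_{\ell-1}Q(u)+o(1)\big)\tag{14}$$
for all $\ell'\ge\ell$ and all $i$. For $\ell=1$ the sum is empty.

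Assume (14) for $\ell$. By (2) and Lemma 3(iii), the bounds in layer $\ell$ lie within
$$\delta(\Phi(G_{\ell-1})+o(1))=\delta(1+o(1))$$
of $g^\ell$. If $\ell=d+1$, this and (9) give asymptotic exactness.

If $\ell\le d$, the $\Delta$-constraints force $e_j^\ell=0$ unless $|g_j^\ell|\le\delta(1+o(1))$. For the remaining $j$, (5) and (14) give
$$e_j^\ell\le H_j^\ell(u)+\delta\big(G_{\ell-1}Q(u)+o(1)\big).$$
Multiply by $(\pm A_{ij}^{\ell'\ell})_+$, where $\ell'>\ell$, and sum over these $j$. By (c), the multipliers sum to $4\kappa+o(1)$. By Lemma 3(ii), the total is thus at most $\delta((\kappa+4\kappa G_{\ell-1})Q(u)+o(1))$. Adding this to (14) gives (14) for $\ell+1$.

Finally, if $\kappa\le0.35/d$, then $(1+4\kappa)^d\le e^{1.4}<1+\pi$.

*Inexactness.* Smaller intervals give smaller triangles, so by induction the bounds of BackC2V lie inside those of LP. Hence Lemma 4 applies. By (9), each interval also contains $g_j^k\pm\delta(1-o(1))$. The chord is affine and dominates $\sigma(s_j^k\,\cdot)$ at these two points, so
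$$T_j^k(g_j^k)\ge\tfrac12(\delta-|g_j^k|)_+-o(\delta).$$

Take $u\in\{-1,0,1\}^m$ from Lemma 3(iii), for the row $J_1^{d+1}$ and $G=d\kappa$. Let $q$ be its fraction of zeros. Proceeding layer by layer, if $A_{1j}^{d+1,k}>0$, set $e_j^k$ to the smaller of $T_j^k(\hat z_j^k)$ and the right-hand side of (5). Otherwise set $e_j^k=\sigma(s_j^k\hat z_j^k)$. Both upper limits are at least $\sigma(s_j^k\hat z_j^k)$, so this point is feasible.

By Lemmas 3(ii) and 4, residuals of the first kind are at least $\frac12(q\delta-|g_j^k|)_+$ up to a negligible vector, and those of the second kind are negligible. By Lemma 3(i) and (6), each layer contributes at least $\delta(\kappa q^2-o(1))$ to the output. Therefore $\omega_{\rm BackC2V}\ge\Phi(d\kappa)-o(1)$, and $\Phi(d\kappa)>1$ when $\kappa>\pi/(4d)$. ∎
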